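# How Much Can Lifting Tighten a Koopman Tracking Bound? Compression Theorems and Extremal Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirano and Tsukamoto bound the tracking error of a Koopman controller using its latent residual, round-trip error, decoder Lipschitz constant and contraction factor $\gamma$. We ask how much additional latent coordinates can reduce this bound. Consider a continuous closed loop on $\mathbb R^n$, started at the latent origin, with errors bounded uniformly over a convex, symmetric, delay-invariant family of commands. Every lifted model can be compressed to dimension at most $r$, for any $r\ge n$, at the cost of a factor $8\sqrt n(1+\kappa)$, where $\kappa=n/(r(1-\gamma))$. For $n\ge4$, explicit examples show that this is optimal up to an absolute constant when $\kappa\le1$ or $\kappa\ge100\log n$, and up to $O(\log n)$ in between. At a fixed positive failure probability, no such factor exists without a further assumption. For independent Gaussian commands and a Lipschitz encoder, we prove a high-probability compression theorem.

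## I. Introduction

Koopman-based control replaces a nonlinear system on $\mathbb R^n$ by an approximately linear one on $\mathbb R^N$ [2]. Hirano and Tsukamoto [1] calibrate two errors of such a model by conformal prediction: the one-step residual $q$ and the encoder–decoder round-trip error $p$. In coordinates adapted to their Lyapunov function, the resulting tracking radius is
$$R=2p+\frac{Lq}{1-\gamma},$$
where $L$ is the Lipschitz constant of the decoder. They propose this expression as a guide to design.

The obvious way to reduce $R$ is to increase $N$. Yet they report that $N\approx1.3n$ worked well, and that a controllability penalty was essential in training. This raises a quantitative question: by what factor can a model of unlimited dimension beat every model of dimension $r$?

We study this question for models of a fixed closed loop driven from one initial state. Put $\kappa=n/(r(1-\gamma))$, with $r\ge n$. The results are the following.

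1. For continuous systems and bounds that hold over a whole convex, symmetric, delay-invariant command family, the factor is at most $8\sqrt n(1+\kappa)$. The encoder may be arbitrary (Theorem 2).
2. For $n\ge4$, the factor can be at least $\sqrt n/18$ for every $r$, and at least $\sqrt n\,\kappa/6000$ if $\kappa\ge100\log n$. These bounds hold against all models of dimension $r$, however they are constructed (Theorems 4 and 5).
3. In the setting of item 1, if the family contains a ball, then $R$ is bounded below in terms of the $(n+1)$st singular value of the latent controllability matrix (Corollary 1).
4. For high-probability bounds under independent Gaussian commands, the factor can be unbounded (Proposition 1). It is bounded once $r\ge n\log(200D)$, where $D\ge1$ bounds the product of the encoder and decoder Lipschitz constants (Theorem 3).

#### Related Work

The closest structural results concern exact embeddings. Shang, Haseli, Cortés and Zheng [3] characterize the discrete-time systems that have an exact linear lift with a linear read-out. Heeg and Worthmann [4] show that an exact lift containing the state forces affine dynamics under a weak controllability condition, and they analyze the bias of given observables. Deka [5] allows nonlinear decoders in continuous time. His proof of necessity shows that an exact smooth lift has a controllable subspace of dimension at most $n$. Theorem 1 below is a robust discrete-time counterpart that needs neither exactness nor smoothness.

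For approximate models, Abuduweili, Pang, Li and Liu [6] relate error to latent dimension under an assumed approximation rate. We know of no earlier system-independent comparison between the best bounds available in two latent dimensions.

Several of our tools are classical. The use of Borsuk–Ulam follows the theory of nonlinear widths [7], and the maximal-volume step reproves an inequality of Pukhov [8]. The tapered truncation is in the spirit of Berg's gradual exchange technique [9] and uses Douglas's factorization argument [10]. Sparse approximation, Vandermonde encoding and the packing argument in Section IV are standard in compressed sensing [11]. Kvalheim and Sontag [12] showed that discarding a set of small measure removes topological obstructions to autoencoding. Proposition 1 is an effect of the same kind.

## II. Preliminaries and Problem Formulation

Consider the closed loop
$$x_{t+1}=F(x_t,v_t),\qquad 0\le t<T,\tag{1}$$
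with state $x_t\in\mathbb R^n$, command $v_t\in\mathbb R^m$ and fixed initial state $x_0$. Norms are Euclidean or spectral unless marked otherwise. Logarithms are natural. In probabilistic statements all maps are Borel.

### A. Lifted Models and Their Certificates

**Definition 1 (Lift).** A lift of dimension $N$ consists of an encoder $g:\mathbb R^n\to\mathbb R^N$ with $g(x_0)=0$, an $L$-Lipschitz decoder $h:\mathbb R^N\to\mathbb R^n$ with $L>0$, and matrices $A,B$ with $\|A\|<1$. Its residual is
$$d_t=g(x_{t+1})-Ag(x_t)-Bv_t.$$

**Definition 2 (Admissible Family).** A nonempty set $\mathcal V\subset(\mathbb R^m)^T$ is admissible if it is compact, convex, symmetric about $0$, and invariant under the delay $(v_0,\dots,v_{T-1})\mapsto(0,v_0,\dots,v_{T-2})$.

Examples include symmetric amplitude limits, energy limits, and rate limits for commands starting from zero.

**Definition 3 (Certificate).** Consider the inequalities
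$$\|d_t\|\le q\quad(0\le t<T),\qquad \|x_t-h(g(x_t))\|\le p\quad(0\le t\le T).\tag{2}$$
The number
$$R=2p+L\Delta,\qquad \Delta=\frac q{1-\|A\|},$$
is a *uniform certificate* on $\mathcal V$ if (2) holds for every $v\in\mathcal V$. For random commands, it is a *level-$\alpha$ certificate* if (2) holds with probability at least $1-\alpha$.

Let $\zeta_0=0$ and $\zeta_{t+1}=A\zeta_t+Bv_t$. Summing a geometric series shows that (2) implies
$$\|g(x_t)-\zeta_t\|\le\Delta,\qquad \|x_t-h(\zeta_t)\|\le R.\tag{3}$$
We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $C_T=[B,AB,\dots,A^{T-1}B]$, extended by zeros.

### B. Connection to Conformal Koopman Control

The nominal controller of [1] for a plant $f$ is $u_t=u_{d,t}-K(g(x_t)-z_{d,t})$. It gives (1) with
$$v_t=u_{d,t}+Kz_{d,t},\qquad F(x,v)=f(x,v-Kg(x)).$$
Our $A$ is their closed-loop matrix. Their metric $\Theta^\top\Theta$ is absorbed by the latent change of coordinates $z\mapsto\Theta z$.

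If the reference starts at the latent origin and has zero model residual, then $z_{d,t}=\zeta_t$ and their forward score is $\|d_t\|$. The radius $2q_{\rm rt}+L\Delta r$ from their Theorems 2 and 3 then has the form of $R$. A uniform certificate is one that remains valid under every command distribution on $\mathcal V$.

For other references, their score is a difference of two residuals, which may cancel. We do not treat that score or the slack term of their optimization-based controller.

**Definition 4 (Gain of Lifting).** $G(n,r,\gamma)$ is the infimum of all $G$ with the following property. Take any $m,T,x_0$, any continuous $F$ on $\mathbb R^n\times\mathbb R^m$, and any admissible $\mathcal V$. If a lift with $\|A\|\le\gamma<1$ has uniform certificate $R$, then some lift of dimension at most $r$ has a uniform certificate at most $GR$.

The second lift may use any encoder, any Lipschitz decoder and any contraction factor below one.

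## III. Main Contributions

We first show that all latent trajectories stay near one $n$-dimensional subspace. We then build a small model around that subspace.

### A. Geometry of the Latent Trajectories

**Theorem 1 (Latent Flatness).** *Let $F$ be continuous, and let (2) hold on an admissible family $\mathcal V$. There is a subspace $E\subset\mathbb R^N$ with $\dim E\le n$ such that*
$$\operatorname{dist}(g(x_t),E)\le\big(1+\sqrt{e(n+1)}\big)\Delta$$
*for all $v\in\mathcal V$ and $t\le T$.*

*Proof.* The set $Z=\{\zeta_T(v):v\in\mathcal V\}$ is compact, convex and symmetric. By delay invariance it contains every $\zeta_t(v)$. By (3), it suffices to find $E$ within distance $\sqrt{e(n+1)}\Delta$ of every point of $Z$. If $\dim Z\le n$, take its span.

Otherwise, let $U:\mathbb R^{n+1}\to\mathbb R^N$ be a linear map sending the unit ball into $Z$, with singular values $s_1\ge\dots\ge s_{n+1}$. We claim that
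$$s_{n+1}\le\Delta.\tag{4}$$
Fix $\eta>0$. Choose commands with $\zeta_T=Uy_i$ at the points $y_i$ of a fine finite net of the sphere $S^n$, and combine them by a partition of unity. Since $\mathcal V$ is convex and $\zeta_T$ is linear, this gives a continuous map $v:S^n\to\mathcal V$ with $\|\zeta_T(v(y))-Uy\|\le\eta$.

The map $y\mapsto x_T(v(y))\in\mathbb R^n$ is continuous. By the Borsuk–Ulam theorem, it takes the same value $x$ at some pair $\pm y$. Both $Uy$ and $-Uy$ are within $\Delta+\eta$ of $g(x)$, so $\|Uy\|\le\Delta+\eta$. Letting $\eta\to0$ proves (4).

Now choose $U$ to maximize $s_1\cdots s_{n+1}$. The maximum exists and is positive. After a rotation of the domain, the vectors $Ue_i$ are orthogonal with lengths $s_i$. Put $E=\operatorname{span}(Ue_1,\dots,Ue_n)$. For $z\in Z$, the map
$$y\mapsto\sqrt{\tfrac n{n+1}}\sum_{i\le n}y_iUe_i+\sqrt{\tfrac1{n+1}}\,y_{n+1}z$$
also sends the unit ball into $Z$, by Cauchy–Schwarz, convexity and symmetry. Maximality gives
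$$\Big(\frac n{n+1}\Big)^{n/2}\frac{\operatorname{dist}(z,E)}{\sqrt{n+1}}\le s_{n+1}\le\Delta .$$
The result follows from $(1+1/n)^n\le e$. ∎

**Corollary 1 (Controllability Floor).** *Under the assumptions of Theorem 1, if $\mathcal V$ contains the centered Euclidean ball of radius $\mu$, then $R\ge L\mu\sigma_{n+1}$.*

*Proof.* The set $Z$ contains the image of that ball under $C_T$. Apply (4). ∎

Thus, when $N>n$, making every direction of the closed-loop latent model strongly controllable puts a floor under its uniform certificate.

### B. Tapered Truncation

Projecting onto $E$ adds the whole discarded component to the residual, where it is amplified by $1/(1-\gamma)$. The next construction spreads this error over $\ell$ steps.

**Lemma 1 (Tapered Truncation).** *Given a lift, a subspace $E\subset\mathbb R^N$ and an integer $\ell\ge1$, there is a lift of dimension at most $\ell\dim E$, with the same $L$ and with $\|A'\|\le\|A\|$, that has the following property. On any trajectory satisfying (2) and $\max_t\operatorname{dist}(g(x_t),E)\le\delta$, the new lift satisfies (2) with*
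$$q'=q+\delta/\ell,\qquad p'=p+L\delta.$$
*If $\|A\|\le\gamma$, the corresponding certificate obeys*
$$R'\le R+L\delta\Big(2+\frac1{\ell(1-\gamma)}\Big).\tag{5}$$

*Proof.* Let $P_j$ be the orthogonal projection onto
$$E_j=E+A^\top E+\dots+(A^\top)^jE.$$
Since $A^\top E_j\subset E_{j+1}$, we have $P_jA=P_jAP_{j+1}$. Put $a_j=1-j/\ell$ and define
$$S=\Big(\sum_{j=0}^{\ell-1}(a_j^2-a_{j+1}^2)P_j\Big)^{1/2},\qquad S_+=\Big(\sum_{j=0}^{\ell-1}(a_j^2-a_{j+1}^2)P_{j+1}\Big)^{1/2}.$$
Both operators are the identity on $E$ and vanish on $E_\ell^\perp$. On $E_j\cap E_{j-1}^\perp$, for $1\le j\le\ell$, they multiply by $a_j$ and $a_{j-1}$ respectively. Hence
$$\|(S_+-S)z\|\le\operatorname{dist}(z,E)/\ell,\qquad\|z-Sz\|\le\operatorname{dist}(z,E).\tag{6}$$

Summing the inequalities $\|P_jAz\|^2\le\|A\|^2\|P_{j+1}z\|^2$ with weights $a_j^2-a_{j+1}^2$ gives $\|SAz\|\le\|A\|\|S_+z\|$. Therefore $\widetilde A(S_+z)=SAz$ defines a linear map $\widetilde A:E_\ell\to E_{\ell-1}$ of norm at most $\|A\|$.

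Use $E_{\ell-1}$ as the new latent space. Set $g'=Sg$ and $B'=SB$, and let $A'$ and $h'$ be the restrictions of $\widetilde A$ and $h$. The new residual is
$$d_t'=Sd_t+\widetilde A(S_+-S)g(x_t).$$
The bounds on $q'$ and $p'$ follow from (6) and $\|S\|\le1$, and they imply (5). ∎

### C. Compression of Uniform Certificates

**Theorem 2 (Upper Bound on the Gain).** *For $r\ge n\ge1$ and $0<\gamma<1$,*
$$G(n,r,\gamma)\le8\sqrt n\,(1+\kappa),\qquad\kappa=\frac n{r(1-\gamma)}.$$

*Proof.* Theorem 1 supplies $E$ with $\delta\le\frac72\sqrt n\,\Delta$, so $L\delta\le\frac72\sqrt nR$. Apply Lemma 1 with $\ell=\lfloor r/n\rfloor\ge r/(2n)$. By (5), $R'\le R+7\sqrt n(1+\kappa)R$. ∎

In particular, suppose that lifts of growing dimension with a common $\gamma<1$ drive the uniform certificate to zero. Then lifts of dimension at most $n$ already do so.

The compressed model can also implement the original feedback. Add the row space of $K$ to $E$, so that $KS=K$. For $r\ge n+m$, the same proof gives the same bound with $\kappa=(n+m)/(r(1-\gamma))$.

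### D. Compression of High-Probability Certificates

A level-$\alpha$ certificate may fail at the commands found by Borsuk–Ulam. For Gaussian commands and a Lipschitz encoder, a covering argument replaces that step.

**Theorem 3 (Gaussian Commands).** *Let the $v_t$ be independent standard Gaussian vectors. Suppose a lift with $\|A\|\le\gamma$ and a $\Lambda$-Lipschitz encoder, $\Lambda>0$, has a level-$\alpha$ certificate $R>0$, where $\alpha\le1/2$. Put $D=\max(1,L\Lambda)$ and $s=\lceil n\log(200D)\rceil$. For all $r\ge s$ and $0<\beta<1/2$, some lift of dimension at most $r$ has a level-$(\alpha+\beta)$ certificate*
$$R'\le21\lambda\Big(1+\frac s{r(1-\gamma)}\Big)R,\qquad\lambda=1+\sqrt{\frac{2\log(T/\beta)}s}.$$

*Proof.* Put $\varepsilon=R/L$, $\sigma=\sigma_{s+1}$ and $\rho^2=\sum_i\min(\sigma_i^2,\sigma^2)$. We first show that $\rho\le9\varepsilon$. Suppose instead that $\omega=\rho/\varepsilon>9$.

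In law, $\zeta_T=Y+Y'$ for independent centered Gaussian vectors, where the covariance of $Y$ has eigenvalues $\min(\sigma_i^2,\sigma^2)$. Let $\nu=\rho^2/\sigma^2\ge s+1$. For any point $c$ and any $\mu>0$, a Gaussian integral and concavity of the logarithm give
$$\mathbb E\,e^{-\mu\|Y-c\|^2/2}\le\prod_i\big(1+\mu\min(\sigma_i^2,\sigma^2)\big)^{-1/2}\le(\mu\sigma^2)^{-\nu/2}.$$
Markov's inequality with $\mu=\nu/(4\varepsilon^2)$ yields
$$\Pr[\|Y-c\|\le2\varepsilon]\le(2\sqrt e/\omega)^{\nu}\le(2\sqrt e/\omega)^s.\tag{7}$$

Call $z$ *good* if some $x$ satisfies $\|g(x)-z\|\le\varepsilon$ and $\|x-h(z)\|\le R$. The good points form a closed set. By (3), $\zeta_T$ is good with probability at least $1/2$. Also, $\Pr[\|Y\|>2\rho]\le1/4$. Hence there is a fixed $y'$ such that, with probability at least $1/4$, $Y+y'$ is good and $\|Y\|\le2\rho$.

The corresponding points $x$ lie in the ball of radius $R+2L\rho$ about $h(y')$. That ball is covered by at most $(1+2D+4D\omega)^n\le(5D\omega)^n$ balls of radius $\varepsilon/\Lambda$. Each of these confines $Y$ to a ball of radius $2\varepsilon$. By (7) and $2\sqrt e/9<1/e$,
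$$\tfrac14\le(10\sqrt eD)^n(2\sqrt e/\omega)^{s-n}\le(17eD)^ne^{-s}\le(17e/200)^n<\tfrac14.$$
This contradiction proves $\rho\le9\varepsilon$.

Let $E$ be spanned by the first $\min(s,N)$ left singular vectors of $C_T$. As a function of the commands, $\operatorname{dist}(\zeta_t,E)$ has mean at most $\rho$ and Lipschitz constant at most $\sigma\le\rho/\sqrt s$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $a$ with probability at most $e^{-a^2/2}$ [13, Theorem 5.6]. Thus, with probability at least $1-\beta$, all these distances are at most $\lambda\rho$.

Together with (3), this permits $\delta=10\lambda\varepsilon$ in Lemma 1. Taking $\ell=\lfloor r/s\rfloor$ in (5) completes the proof. ∎

The truncation in Theorem 3 is computed from $A,B,s,r$ alone. It uses no calibration data, so split conformal calibration applies to the compressed model as it does to the original.

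## IV. Static Examples

### A. Storing a Sparse Vector

For $n\ge4$, put
$$k=\lfloor(n-1)/3\rfloor,\qquad\theta=1/(k+1).$$
Then $k\ge n/6$ and $\theta\le3/n$. Define $\operatorname{soft}(b)_i=\operatorname{sign}(b_i)\max(|b_i|-\theta,0)$. If $\|b\|_1\le1$, then $\operatorname{soft}(b)$ has at most $k$ nonzero entries, and
$$\|b-\operatorname{soft}(b)\|^2\le\theta\|b\|_1\le\theta.\tag{8}$$

Let $\Omega$ be a Vandermonde matrix with $2k$ rows, distinct nodes and as many columns as needed, scaled so that $\|\Omega\|\le1$. Any set of at most $2k$ columns is independent. There are finitely many supports, so $\Omega$ is bounded below on differences of $k$-sparse vectors. Its inverse on the images of $k$-sparse vectors is therefore Lipschitz. Extending each coordinate gives a Lipschitz map $\psi$ on $\mathbb R^{2k}$ with
$$\psi(\Omega w)=w\quad\text{for every $k$-sparse }w.\tag{9}$$
Unused state coordinates below are held at zero.

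### B. A Gain of Order $\sqrt n$ Against Any Given Dimension

**Theorem 4.** *For $n\ge4$, $r\ge1$ and $0<\gamma<1$, we have $G(n,r,\gamma)\ge\sqrt n/18$.*

*Proof.* Take $T=1$, $x_0=0$, $m=5^r+1$, $\mathcal V=\{v:\|v\|_1\le1\}$ and
$$F(x,v)=\big(\|v\|,\ \Omega\operatorname{soft}(v)\big).$$
Use the lift $g(\xi,\chi)=\psi(\chi)$, $h(w)=(\|w\|,\Omega w)$, $A=0$, $B=I$. By (8) and (9), we may take $p=q=\sqrt\theta$ and $L=\sqrt2$. Hence $R\le6/\sqrt n$.

Consider any lift of dimension at most $r$, marked by primes. Give the range of $B'$ the norm whose unit ball is $B'\mathcal V$. By a volume comparison, this ball contains at most $5^r$ points with mutual distances greater than $1/2$. So there are $i\ne j$ and $z$ with $\|z\|_1\le1/2$ such that $B'(e_i-e_j-z)=0$.

The command $v=\frac25(e_i-e_j-z)$ lies in $\mathcal V$ and has $\|v\|>1/3$. For this command $\|g'(x_1)\|\le q'$, while $g'(x_0)=0$. Therefore
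$$\tfrac13<\|x_1-x_0\|\le2p'+L'q'\le R'.\qquad∎$$

### C. Unbounded Gain at a Fixed Failure Probability

**Proposition 1.** *Let $r\ge1$ and $0<\alpha<1/2$. There is $c>0$ such that, for every $\varepsilon\in(0,c]$, some continuous scalar system with standard Gaussian commands has the following properties. A lift of dimension $r+1$ has level-$\alpha$ certificate $\varepsilon$. Every level-$1/2$ certificate in dimension at most $r$ is at least $c$.*

*Proof.* Take $T=1$, $x_0=0$ and $m=r+1$. Given the first $r$ coordinates of $v$, the law of $\|v\|$ has no atoms. By dominated convergence, we can choose $c>0$ with
$$\mathbb E\sup_y\Pr\Big[\,\big|\|v\|-y\big|\le2c\ \Big|\ v^{(1)},\dots,v^{(r)}\Big]<\tfrac12-\alpha.$$

Choose finitely many disjoint closed cubes of diameter at most $\varepsilon$ and total probability at least $1-\alpha$. Pick points $c_i$ in them with distinct nonzero norms. Let $F$ be continuous and equal to $\|c_i\|$ when $v$ is in the $i$th cube. A lift with $g(0)=0$, $g(\|c_i\|)=c_i$, $h=\|\cdot\|$, $A=0$ and $B=I$ has level-$\alpha$ certificate $\varepsilon$.

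Suppose a lift of dimension at most $r$ had a level-$1/2$ certificate below $c$. By (3), $h'(B'v)$ would be within $2c$ of $\|v\|$ with probability at least $1/2-\alpha$. By rotation invariance, this contradicts the choice of $c$. ∎

Thus Theorem 2 does not extend to fixed $\alpha>0$, and the dependence on $D$ cannot be removed from Theorem 3.

## V. A Delay-Line Example

We now obtain the factors $\sqrt n$, $n/r$ and $1/(1-\gamma)$ in one system. Its commands build up pulses slowly, and each pulse is released in a single step after a long delay. The state stores only the $k$ significant pulses. A large lift follows them with a small residual, whereas a small lift cannot reproduce the sudden release.

**Theorem 5 (Lower Bound on the Gain).** *Let $r\ge n\ge4$ and $\kappa=n/(r(1-\gamma))\ge100\log n$. Then*
$$G(n,r,\gamma)\ge\frac{\sqrt n\,\kappa}{6000}.$$
*The example is globally Lipschitz. Its large lift has a linear decoder and zero round-trip error.*

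### A. A Determinant Inequality

The following lemma limits how large $k$ independent vectors in the kernel of a contraction can become under small inputs.

**Lemma 2.** *Let $A\in\mathbb R^{r\times r}$ with $\|A\|\le1$, let $1\le k\le r$, and put $\ell=r/k$. Suppose $Y=[y_1,\dots,y_k]$ satisfies $AY=0$ and, for each $i$,*
$$y_i=\sum_{j<T}A^jd_{ij},\qquad\sum_{j<T}e^{-j/\ell}\|d_{ij}\|^2\le\ell Q^2,$$
*where $Q\ge0$. Then $\sigma_{\min}(Y)\le\sqrt e\,\ell Q$.*

*Proof.* We may assume that $Y$ has rank $k$. Put
$$W=\sum_{j<T}e^{j/\ell}A^j(A^j)^\top,\qquad X=\ell I+W.$$
We have $W=\Gamma\Gamma^\top$ for $\Gamma=[e^{j/(2\ell)}A^j]_{j<T}$, and $\Gamma^\top W^{-1}\Gamma$ is an orthogonal projection. Hence $y_i^\top X^{-1}y_i\le y_i^\top W^{-1}y_i\le\ell Q^2$. By Hadamard's inequality,
$$\det(Y^\top X^{-1}Y)\le(\ell Q^2)^k.\tag{10}$$

Next, $W\preceq I+e^{1/\ell}AWA^\top$ and $\ell+1\le e^{1/\ell}\ell$, so
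$$X\preceq e^{1/\ell}(\ell I+AWA^\top).$$
Split $\mathbb R^r$ into the range of $Y$ (block 1) and its orthogonal complement (block 2). Let $\Pi$ project onto block 2. Since $AY=0$ and $\|A\|\le1$, we have $A^\top A\preceq\Pi$. Therefore
$$\det X\le e^k\det(\ell I+W^{1/2}A^\top AW^{1/2})\le e^k\det(\ell I+\Pi W\Pi)=(e\ell)^k\det X_{22}.$$
The Schur complement formula gives $\det\big((X^{-1})_{11}\big)=\det X_{22}/\det X\ge(e\ell)^{-k}$. Thus
$$\det(Y^\top X^{-1}Y)=\det(Y^\top Y)\det\big((X^{-1})_{11}\big)\ge\sigma_{\min}(Y)^{2k}(e\ell)^{-k}.$$
Comparison with (10) proves the lemma. ∎

### B. The System and Its Commands

Keep $k,\theta,\Omega,\psi$ from Section IV-A. Put
$$\ell=r/k,\qquad\tau=\Big\lfloor\frac1{4(1-\gamma)}\Big\rfloor,\qquad T=2\tau+1.$$
Since $1/(1-\gamma)\ge\kappa>4$, we have $\tau\ge1/(8(1-\gamma))$. Hence
$$\gamma^{2\tau}\ge\tfrac12,\qquad\tau/\ell\ge\kappa/48\ge2\log(k+2).\tag{11}$$
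Also set
$$R_*=\frac\tau{1-\gamma},\qquad\eta=\frac{1-\gamma}{T^2(k+2)},\qquad M=\frac{4R_*}\eta.$$

A delay line is an array $w\in\mathbb R^{k\times2\tau}$, regarded as a Euclidean vector. Write $w^{(1)}$ for its first column. Let $J$ shift the columns to the left, dropping the first and appending a zero column.

The state is $(\xi,y,\chi)\in\mathbb R\times\mathbb R^k\times\mathbb R^{2k}$ and starts at $0$. The command is $(a,u,b)\in\mathbb R\times\mathbb R^k\times\mathbb R^{k\times2\tau}$. The dynamics are
$$\xi^+=\gamma\xi+Ma,\qquad y^+=\gamma\psi(\chi)^{(1)}+Mu,\qquad\chi^+=\Omega\big(\gamma J\psi(\chi)+\operatorname{soft}(b)\big).$$

For $1\le i\le k$ and $0\le s<T$, define a sequence $b^{i,s}$ as follows. At time $s+j<T$, with $0\le j<\tau$, it has a single entry $1$ in position $(i,2\tau-j)$. At all other times it is zero. Let $\mathcal V$ consist of the command sequences with
$$|a_t|\le1,\qquad\|u_t\|\le1,\qquad b=\sum_{i,s}c_{i,s}b^{i,s},\quad\|c\|_1\le1.$$
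The delay sends $b^{i,s}$ to $b^{i,s+1}$ or to zero, so $\mathcal V$ is admissible.

### C. The Large Lift

Define $w_0=0$ and $w_{t+1}=\gamma Jw_t+\operatorname{soft}(b_t)$. Distinct coefficients $c_{i,s}$ occupy distinct entries of $b_t$. All contributions of $c_{i,s}$ to $w_t$ lie in the single position $(i,2\tau+1+s-t)$, and they vanish unless $|c_{i,s}|>\theta$. Thus $w_t$ is $k$-sparse. By (9) and induction, $\chi_t=\Omega w_t$.

Take $g(\xi,y,\chi)=(\xi,y,\psi(\chi))$, $h(\xi,y,w)=(\xi,y,\Omega w)$ and
$$A(\xi,y,w)=\gamma(\xi,w^{(1)},Jw),\qquad B(a,u,b)=(Ma,Mu,b).$$
Then $\|A\|=\gamma$, $L=1$ and $p=0$. The residual is $(0,0,\operatorname{soft}(b_t)-b_t)$. By (8), this lift has the uniform certificate
$$R=\frac{\sqrt\theta}{1-\gamma}.\tag{12}$$

### D. Every Small Lift

*Proof of Theorem 5.* Consider any lift of dimension at most $r$ with uniform certificate $R'$. Pad it to dimension $r$ and rescale its latent space so that $L'=1$. We prove that
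$$R'\ge\frac\tau{66\,\ell(1-\gamma)}.\tag{13}$$
We may assume that $R'\le R_*$. Write $B'=[B_a,B_u,B_b]$.

*Step 1: the directly driven directions.* Apply a unit command $v_0=(a,u,0)$. Then
$$M=\|x_1-x_0\|\le2p'+q'+\|B'v_0\|\le R_*+\|B'v_0\|.$$
Hence $\|B_a\|\ge M/2$ and $\sigma_{\min}(B_u)\ge M/2$.

*Step 2: one slow direction and $k$ fast ones.* The commands $a_0=1$, $a_1=-\gamma$, with all others zero, give $x_2=0$. Since $g'(0)=0$, we get $\|(A'-\gamma I)B_a\|\le2q'$. By Step 1, $\|A'\|\ge\gamma-\eta$, and so
$$1-\|A'\|\le2(1-\gamma).\tag{14}$$
A unit command $u_0$ followed by zeros also gives $x_2=0$, so $\|A'B_u\|\le2q'$. Let $\Pi$ project onto the orthogonal complement of the range of $B_u$, and put $\widehat A=A'\Pi$. Then
$$\widehat AB_u=0,\qquad\|\widehat A\|\le1,\qquad\|A'-\widehat A\|\le4q'/M\le\eta.$$

*Step 3: ignored commands.* The sequence $\theta b^{i,0}$, with $a=u=0$, leaves the state at $0$. Hence $\|B_bb^{i,0}_t\|\le(k+1)q'$ for every $t$.

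*Step 4: a cancelled pulse.* The sequence $b^{i,0}$ delivers the pulse $He_i$ to $y_T$ and leaves $w_T=0$, where
$$H=(1-\theta)\sum_{j<\tau}\gamma^{2\tau-j}\in[\tau/4,\tau].$$
Adding the command $u_{T-1}=-(H/M)e_i$ keeps the sequence in $\mathcal V$ and gives $x_T=0$. Expand $0=g'(x_T)$ using the residuals. Since $b^{i,0}_t=0$ for $t\ge\tau$, Step 3 gives
$$\frac HMB_ue_i=\sum_{j<T}(A')^jd_{ij},\qquad\|d_{ij}\|\le\begin{cases}q',&j\le\tau,\\(k+2)q',&j>\tau.\end{cases}$$
Since $\|(A')^j-\widehat A^j\|\le j\eta$, replacing $A'$ by $\widehat A$ changes the sum by at most $T^2\eta(k+2)q'\le q'$. Absorb this change into $d_{i0}$, whose norm is then at most $2q'$. By (11),
$$\sum_{j<T}e^{-j/\ell}\|d_{ij}\|^2\le\big(4+\ell+(k+2)^2\ell e^{-\tau/\ell}\big)q'^2\le6\ell q'^2.$$

*Step 5: conclusion.* Apply Lemma 2 to $\widehat A$ and $Y=(H/M)B_u$. By Step 1,
$$\tau/8\le\sigma_{\min}(Y)\le\sqrt{6e}\,\ell q'.$$
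Thus $q'\ge\tau/(33\ell)$, and (14) gives (13). Finally, by (11) and (12),
$$\frac{R'}R\ge\frac\tau{66\,\ell\sqrt\theta}\ge\frac{\kappa\sqrt{n/3}}{66\cdot48}\ge\frac{\sqrt n\,\kappa}{6000}.\qquad∎$$

Theorems 2, 4 and 5 together give the order of the gain.

**Corollary 2 (Order of the Gain).** *For $r\ge n\ge4$, if $\kappa\le1$ or $\kappa\ge100\log n$, then*
$$G(n,r,\gamma)=\Theta\!\left(\sqrt n\Big(1+\frac n{r(1-\gamma)}\Big)\right)$$
*with absolute constants. For the remaining values of $\kappa$, the upper and lower bounds differ by a factor $O(\log n)$.*

## VI. Conclusion

For uniform certificates of a continuous closed loop on an admissible command family, unlimited lifting beats dimension $n$ by a factor of at most $O(\sqrt n/(1-\gamma))$. With about $n/(1-\gamma)$ coordinates the factor falls to $O(\sqrt n)$. For $n\ge4$, no larger dimension chosen in advance improves that order for all systems.

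Three questions remain open. We have not determined the order of the gain when $1\ll\kappa\ll\log n$. The family in Theorem 5 couples commands across time, and we do not know whether pointwise constraints alone give the same order. We also make no optimality claim for Theorem 3. All results concern motion driven from one initial state, so they do not limit the benefit of lifting for free motion from many initial states.
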